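# The Average Data Rate of LQG Control under Bounded Random Delay: Hankel Determinants and Minimal Partial Realizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time-invariant plant with Gaussian disturbances is controlled over an error-free digital channel. The channel delays each word by an i.i.d. number of steps between $0$ and $H$, so words can overtake one another. We study the least average data rate that brings the quadratic cost within $\epsilon$ of its infimum, over all causal schemes with prefix-free words and shared randomness. We assume stabilizing Riccati solutions, a Kalman filter in steady state, and positive probability for the delays $0$ and $H$.

When arrivals are acknowledged with a lag no larger than the relative degree of the plant, an explicit formula gives this rate to within a gap that depends only on the delay distribution and the number of inputs. For every lag, and also without acknowledgments, the rate is $\frac\kappa2\log\frac1\epsilon+O(1)$, and we compute $\kappa$. With one sensor output and no acknowledgments, $\kappa$ is the degree of a minimal partial realization of $H$ Markov parameters formed from the LQG gains, provided these are not all zero.

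Directed information gives a coefficient of at most one for a single input. For uniform delays and nondegenerate single-input single-output plants of Hankel rank at least $H/2$, the true coefficient is $\lceil H/2\rceil$ without acknowledgments and asymptotically $\sqrt{\pi H/2}$ with one-step acknowledgments. If the encoder also knows the current delay, our upper and lower coefficients for these plants are both $\frac12\log H+O(1)$.

**Index Terms.** Networked control systems, data rate constraints, random delay, packet reordering, partial realization.

## I. Introduction

A packet network limits both the number of bits that a feedback loop can exchange and the times at which they become available. A designer needs to know how many bits a given performance requires when both limits act together.

For channels that deliver words at known times and in order, the answer is directed information. Its minimum over causal controllers bounds the data rate from below, and quantizers come within a small gap of it. This was shown for single-input single-output (SISO) plants in [2] and for vector plants in [3]–[5]. A logarithmic gap for general nonlinear plants was recently obtained in [6].

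Barforooshan, Derpich, Stavrou and Østergaard [1] brought transmission delay into this theory. For a constant delay they determine the minimal rate to within 1.254 bits. They also formulate the problem for bounded i.i.d. delays that reorder the words, with an encoder that knows the current delay. There they obtain a directed information lower bound, and an upper bound from buffering every word up to the largest delay. They leave explicit bounds for random delay as an open problem.

The closest other results concern erasures. Khina et al. [7] treat first-order sources with acknowledged packet drops, and give an achievable scheme for delayed acknowledgments. Etezadi, Khisti and Trott [8] find the high-resolution rate of a first-order Gauss–Markov source under burst erasures. Packets of quantized predicted inputs are analyzed in [9] for a fixed architecture. To our knowledge, no matching bounds are known for general plants under random reordering.

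In this paper we show that the rate under reordering is governed by Hankel matrices. Under Assumptions 1 and 2 below, we prove the following.

1. Suppose the acknowledgment lag is at most the relative degree of the plant, which always allows lag one. Then formula (12) gives the minimal rate at every performance level. The gap depends only on the delay distribution and the number of inputs (Theorems 1 and 2).
2. For every lag, including no acknowledgments, we find the exact coefficient of $\log(1/\epsilon)$, with a bounded remainder that may depend on the plant (Theorem 3). Corollary 1 expresses it through a minimal partial realization.
3. For the encoder of [1] and nondegenerate SISO plants, we bound the coefficient from both sides (Theorem 4). For uniform delays the bounds differ by at most one. With this encoder, as with one-step or no acknowledgments, the minimal rate can exceed the minimal directed information by an arbitrarily large factor (Corollary 2).

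The mechanism is as follows. A word must be useful at each instant at which it might be the freshest one received, although some of its predecessors may still be in transit. It therefore serves several decoders, with different targets and nested side information.

Several of our tools are borrowed. The chain rule over nested side information is that of Heegard and Berger [10]. Adding auxiliary Gaussian noise in a converse goes back to Ozarow [11] and was used for constant-gap results in [12]. We use dithered quantization [13] as in [1], [2], and send predicted inputs as in [9]. Letting the sensor run a Kalman filter that ignores the control is an idea from [14].

Sections II and III give the notation and the problem. Sections IV and V derive the lower and upper bounds. Section VI treats late or absent acknowledgments, and Section VII treats the encoder of [1]. Section VIII gives examples and Section IX concludes. Longer proofs are in the Appendix.

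## II. Notation

Logarithms are natural. Signals vanish at negative times, and $y^k=(y(0),\dots,y(k))$. We write $|\cdot|$ for the Euclidean norm and
$$\langle f\rangle=\limsup_{n\to\infty}\frac1n\sum_{k<n}f(k).$$
Discrete entropy is $\mathbb H$, mutual information is $I$, and relative entropy is $\mathrm{KL}$. For $\theta>0$, $\mathsf h_\theta(X|Y)$ is the conditional differential entropy minus $\frac{\dim X}{2}\log(2\pi\mathrm e\theta)$. For a vector $Z$ with blocks $Z_0,\dots,Z_H$, we put $Z_{<d}=(Z_0,\dots,Z_{d-1})$.

The letter $K$ denotes finite constants that may change from line to line. Unless stated otherwise, $K$ and $O(1)$ may depend on the plant and the delay distribution, but not on $\epsilon$, time or the scheme.

## III. Problem Formulation

The plant is
$$
\begin{aligned}
x(k+1)&=Ax(k)+B_1w(k)+B_2u(k),\\
z(k)&=C_1x(k)+D_{11}w(k)+D_{12}u(k),\\
y(k)&=C_2x(k)+D_{21}w(k),
\end{aligned}\tag{1}
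$$
where $u(k)\in\mathbb R^m$, $y(k)\in\mathbb R^{n_y}$, and $w$ is i.i.d. $\mathcal N(0,I)$. Its relative degree $\nu$ is the least $j\ge1$ with $C_2A^{j-1}B_2\ne0$, or $\infty$ if there is none.

**Assumption 1.** There are $P,\Pi\succeq0$ such that $\Lambda=D_{12}^TD_{12}+B_2^TPB_2$ and $V=D_{21}D_{21}^T+C_2\Pi C_2^T$ are positive definite and
$$
\begin{aligned}
P&=A^TPA+C_1^TC_1-F^T\Lambda F,&F&=-\Lambda^{-1}(B_2^TPA+D_{12}^TC_1),\\
\Pi&=A\Pi A^T+B_1B_1^T-LL^T,&L&=(A\Pi C_2^T+B_1D_{21}^T)V^{-1/2}.
\end{aligned}
$$
The matrices $A+B_2F$ and $A_f=A-LV^{-1/2}C_2$ are Schur stable. The state $x(0)\sim\mathcal N(0,\Pi)$ is independent of $w$.

The binary word $M_k$ sent at time $k$ arrives, with its time stamp, at time $a(k)=k+h(k)$.

**Assumption 2.** The delays $\mathbf h=(h(k))_{k\in\mathbb Z}$ are i.i.d. on $\{0,\dots,H\}$, $H\ge1$, with probabilities $\alpha_j$ satisfying $\alpha_0,\alpha_H>0$. The delays, the shared randomness $W$ and the pair $(x(0),w)$ are mutually independent.

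Words with negative index are empty. Put $q_j=\Pr\{h(0)>j\}$ for $j\in\mathbb Z$. Let $S(t)=\{i:a(i)=t\}$, and let $S^t=(S(i))_{i\le t}$ be the record of arrivals. A scheme consists of arbitrary measurable maps
$$
M_k=\mathcal E_k(y^k,W,\mathcal S_k),\qquad u(t)=\mathcal D_t\big((M_i)_{a(i)\le t},S^t,W\big).\tag{2}
$$
The word $M_k$ lies in a prefix-free set that may depend on $(k,W,\mathcal S_k)$. The encoder's knowledge $\mathcal S_k$ of the channel is indexed by $\tau$:

- $\tau\in\{1,2,\dots\}$: acknowledgments with lag $\tau$, that is, $\mathcal S_k=S^{k-\tau}$.
- $\tau=\infty$: no acknowledgments, so $\mathcal S_k$ is trivial.
- $\tau=*$: past and current delays are known, as in [1], so $\mathcal S_k=(h(i))_{i\le k}$.

A scheme is *admissible* if $\sup_k\mathbf E(|x(k)|^2+|u(k)|^2)<\infty$. Its cost is $\sigma_z^2=\langle\mathbf E|z|^2\rangle$, and its rate in nats is $\mathcal R=\langle\mathbf E\,\mathrm{length}(M_k)\rangle\log2$. We seek
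$$
\mathcal R_\tau(D)=\inf\{\mathcal R:\ \text{the scheme is admissible and }\sigma_z^2\le D\}.\tag{3}
$$

**Remark 1.** Unlike [1], we allow vector inputs and outputs, and we require neither asymptotic stationarity nor an invertible decoder. We do fix the initial covariance, so that the Kalman filter is in steady state.

We first turn (3) into a tracking problem. Consider the filter
$$
\hat x(k+1)=A\hat x(k)+B_2u(k)+Le(k),\quad e(k)=V^{-1/2}\big(y(k)-C_2\hat x(k)\big),\quad\hat x(0)=0.\tag{4}
$$
Put $F_0=-\Lambda^{-1}(B_2^TPB_1+D_{12}^TD_{11})$ and $L_0=(F\Pi C_2^T+F_0D_{21}^T)V^{-1/2}$. The relevant Markov parameters and predictions are
$$
g_0=\Lambda^{1/2}L_0,\qquad g_j=\Lambda^{1/2}FA^{j-1}L\ \ (j\ge1),\qquad s_d(k)=\sum_{j\ge0}g_{d+j}\,e(k-j).\tag{5}
$$
For every $c\ge0$ they satisfy
$$
s_d(k)=s_{d+c}(k-c)+\sum_{j<c}g_{d+j}\,e(k-j).\tag{6}
$$
Choosing $u$ is causally equivalent to choosing
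$$
\hat s(t)=\Lambda^{1/2}\Big(u(t)-\sum_{j\ge1}FA^{j-1}B_2u(t-j)\Big).\tag{7}
$$
Let $\Delta(t)=\min\{d\ge0:a(t-d)\le t\}\le H$ be the age of the freshest received word.

**Lemma 1.** Under Assumptions 1 and 2, $e$ is i.i.d. $\mathcal N(0,I)$, is independent of $(W,\mathbf h)$, and does not depend on the scheme. Every admissible scheme satisfies
$$
\sigma_z^2=D_{\inf}+\langle\xi\rangle,\qquad\xi(t)=\mathbf E\big|\hat s(t)-s_{\Delta(t)}(t-\Delta(t))\big|^2.\tag{8}
$$
Here $D_{\inf}=D_0+\sum_{j<H}q_0\cdots q_j\|g_j\|_F^2$, and $D_0$ is the delay-free LQG optimum. Every scheme with bounded $\xi$ is admissible.

*Proof.* See Appendix A. ∎

Throughout, $D=D_{\inf}+\epsilon$ with $\epsilon>0$, and $\theta=\epsilon/m$.

## IV. Lower Bound Problem in the Presence of Acknowledgments

We begin with the formula that both bounds will share. Define
$$
\Gamma_{i,j}=[g_{a+b}]_{0\le a<i,\ 0\le b<j},\qquad\ell(i,j)=\tfrac12\log\det\big(I+\theta^{-1}\Gamma_{i,j}\Gamma_{i,j}^T\big),\tag{9}
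$$
with $\ell(0,j)=0$. Let $\mathcal O$ stack the blocks $\Lambda^{1/2}FA^d$, $0\le d\le H$. The transfer function from $e$ to $s=(s_0,\dots,s_H)$ is
$$
T(\zeta)=\Gamma_{H+1,1}+\mathcal O(\zeta I-A)^{-1}L.\tag{10}
$$
Put
$$
\mathcal I(\theta)=\sum_i\log^+|\lambda_i(A)|+\frac1{4\pi}\int_{-\pi}^{\pi}\log\det\big(I+\theta^{-1}T(\mathrm e^{\mathrm i\omega})T(\mathrm e^{\mathrm i\omega})^*\big)\,d\omega,\tag{11}
$$
$$
\Phi_\tau(\theta)=\mathcal I(\theta)+\sum_{j=1}^{H-1}\beta_j\big[\ell(H-j,j+1)-\ell(H-j,j)\big],\qquad\beta_j=\prod_{i=1}^jq_{i-\tau}.\tag{12}
$$
For $\tau\ge H$, including $\tau=\infty$, all these weights equal one.

The weights describe what the encoder can count on. Let $c(k)$ be the least $j\in\{1,\dots,H-1\}$ with $a(k-j)\le k-\tau$, or $H$ if there is none. It is a function of $\mathcal S_k$, and $\Pr\{c(k)>j\}=\beta_j$ for $1\le j<H$. Define
$$
c_d=c_d(k)=\min\{c(k),H-d\}\quad(0\le d<H),\qquad c_H=1.\tag{13}
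$$
Word $k-c_d$ is certain to have arrived by time $k+d$. The words strictly between $k-c_d$ and $k$ are unacknowledged and may all still be missing at that time.

**Lemma 2.** Let Assumptions 1 and 2 hold. Let $Z(k)=s(k)+\eta(k)$, where $\eta$ is zero-mean white noise of covariance $\theta I$, uncorrelated with $e$. Let $\Omega_k$ be the error covariance of the best linear prediction of $Z(k)$ from $Z^{k-1}$, and let $\Omega_k'$ be its block for $Z_{<H}(k)$. Then:

(a) $\frac12\log\det(\Omega_k/\theta)\to\mathcal I(\theta)$.

(b) $\ell(H,1)\le\frac12\log\det(\Omega_k'/\theta)\le\ell(H,1)+\frac{mH}2\log2$.

(c) $\Phi_\tau=\mathcal I+\mathcal L-\ell(H,1)$, where $\mathcal L=\mathbf E\sum_{d<H}[\ell(d+1,c_d)-\ell(d,c_d)]$.

*Proof.* See Appendix B. ∎

The next lemma is the core of the converse. It charges a word both for new information and for information that it must repeat, without counting anything twice.

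**Lemma 3.** Consider a scheme of finite rate with $1\le\tau\le\infty$. Let $Z(k)=\bar s(k)+\eta(k)$, where $\bar s(k)\in\mathbb R^{m(H+1)}$ has finite second moments and $\eta$ is i.i.d. $\mathcal N(0,\theta I)$, independent of $\bar s$ and of the loop. With all entropies also conditioned on $(W,\mathbf h)$,
$$
\sum_{k<n}\mathbf E\,\mathrm{length}(M_k)\log2\ \ge\ \sum_{k<n}\big[\mathcal A_1(k)+\mathcal A_2(k)-\mathcal A_3(k)-\mathcal A_4(k)\big],\tag{14}
$$
where
$$
\begin{aligned}
\mathcal A_1(k)&=\sum_{d<H}\mathsf h_\theta\big(Z_d(k)\,\big|\,Z_{<d}(k),M^{k-c_d},Z^{k-c_d}\big),&\mathcal A_2(k)&=\mathsf h_\theta\big(Z(k)\,\big|\,Z^{k-1}\big),\\
\mathcal A_4(k)&=\sum_{d\le H}\mathsf h_\theta\big(Z_d(k)\,\big|\,M_k,M^{k-c_d}\big),&\mathcal A_3(k)&=\mathsf h_\theta\big(Z_{<H}(k)\,\big|\,Z^{k-1}\big).
\end{aligned}
$$

*Proof.* All terms are finite. By Kraft's inequality the left side is at least $\sum_{k<n}\mathbb H(M_k)$. Put $G_j=(M^j,Z^j)$, $U_d=(Z_{<d}(k),G_{k-c_d})$ for $d\le H$, and $U_{H+1}=(Z(k),G_{k-1})$. Since $c_d$ is nonincreasing, $U_{d+1}$ determines $(U_d,Z_d(k))$. Hence
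$$
\mathbb H(M_k|U_d)-\mathbb H(M_k|U_{d+1})\ge I(M_k;Z_d(k)|U_d)\ge\mathsf h_\theta(Z_d(k)|U_d)-\mathsf h_\theta(Z_d(k)|M_k,M^{k-c_d}).
$$
Also $\mathsf h_\theta(Z_H(k)|U_H)\ge\mathsf h_\theta(Z(k)|G_{k-1})-\mathcal A_3(k)$. Summing over $d$ gives
$$
\mathbb H(M_k)\ge\mathcal A_1(k)-\mathcal A_3(k)-\mathcal A_4(k)+\mathsf h_\theta(Z(k)|G_{k-1})+\mathbb H(M_k|Z^k,M^{k-1}).
$$
The last two terms add up to
$$
\mathcal A_2(k)-I(M^{k-1};Z(k)|Z^{k-1})+\mathbb H(M_k|Z^k,M^{k-1})=\mathcal A_2(k)+\mathbb H(M^k|Z^k)-\mathbb H(M^{k-1}|Z^{k-1}).
$$
The final difference telescopes over $k$ to a nonnegative number. ∎

**Remark 2.** Suppose $\tau\le\nu$. Then $y(k)$ is the uncontrolled output plus a linear function of $u^{k-\tau}$, and $u^{k-\tau}$ is a function of $(M^{k-1},W,\mathcal S_k)$. The uncontrolled output is causally equivalent to $e$. By induction, the encoder can compute $e^k$, and $M^k$ is a function of $(e^k,W,\mathcal S_k)$.

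For $0\le d\le H$, let
$$p_d=(1-q_d)\prod_{0\le j<H,\ j\ne d}q_j.$$
These numbers are positive. Their sum is at most one, because $p_d\le\Pr\{\Delta(t)=d\}$.

**Theorem 1.** Let Assumptions 1 and 2 hold and let $1\le\tau\le\nu$. For every $\epsilon>0$,
$$
\mathcal R_\tau(D_{\inf}+\epsilon)\ge\Phi_\tau(\epsilon/m)-C_-,\qquad C_-=\frac{mH}2\log2+\frac m2\sum_{d=0}^H\log\frac2{(H+1)p_d}.\tag{15}
$$

*Proof.* Take an admissible scheme with finite rate and $\langle\xi\rangle\le\epsilon$. Apply Lemma 3 with $\bar s=s$, and let $k\ge H$.

Given $(W,\mathbf h)$, the pair $(M^j,Z^j)$ is a function of $(e^j,\eta^j)$. For $j=k-c_d$, identity (6) shows that $(Z_0,\dots,Z_d)(k)$ given $(e^j,\eta^j)$ is Gaussian with covariance $\Gamma_{d+1,c_d}\Gamma_{d+1,c_d}^T+\theta I$. Therefore $\mathcal A_1(k)\ge\mathcal L$. The process $Z$ is Gaussian and independent of $(W,\mathbf h)$, so Lemma 2 gives
$$\mathcal A_2(k)\to\mathcal I,\qquad\mathcal A_3(k)\le\ell(H,1)+\tfrac{mH}2\log2.$$

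To bound $\mathcal A_4$, let $\epsilon_d(k)$ be the least mean-square error in estimating $s_d(k)$ from $(M_k,M^{k-c_d},W,\mathbf h)$. By Remark 2, the error conditioned on $\mathbf h$ depends only on $\mathcal S_k$.

Let $E_{k,d}$ be the event that, at time $k+d$, word $k$ is the only received word with index above $k-c_d$. Given $\mathcal S_k$, the unacknowledged delays are independent, and each is conditioned only on $a(i)>k-\tau$. Hence
$$
\Pr\{E_{k,d}\mid\mathcal S_k\}\ge(1-q_d)\prod_{j<d}q_j\prod_{j=1}^{c_d-1}q_{d+j}\ge p_d.
$$
On $E_{k,d}$ we have $\Delta(k+d)=d$, and $\hat s(k+d)$ is a function of $(M_k,M^{k-c_d},W,\mathbf h)$. The events $E_{t-d,d}$, $0\le d\le H$, are disjoint and depend only on $\mathbf h$. Thus $\xi(t)\ge\sum_dp_d\,\epsilon_d(t-d)$ for $t\ge2H$, and so $\langle\sum_dp_d\epsilon_d\rangle\le\epsilon$.

The Gaussian maximum-entropy bound and Jensen's inequality give
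$$
\mathcal A_4(k)\le\frac m2\sum_d\log\Big(1+\frac{\epsilon_d(k)}\epsilon\Big)\le\frac m2\sum_d\log\frac1{p_d}+\frac{m(H+1)}2\log\frac{1+\sum_dp_d\epsilon_d(k)/\epsilon}{H+1}.
$$
Averaging over $k$ and using concavity again yields $\langle\mathcal A_4\rangle\le\frac m2\sum_d\log\frac2{(H+1)p_d}$. Now (14) and Lemma 2(c) give (15). ∎

## V. Upper Bound Problem in the Presence of Acknowledgments

The scheme puts $H+1$ layers in each word. Layer $d$ describes $s_d(k)$ and is predicted only from data that are certain to be available at time $k+d$. We state it in a form that will also serve in Section VI.

**Definition 1 (layered scheme).** Let $\bar e$ be a sequence that the encoder can compute causally, such that $\bar e(k)-e(k)$ is a fixed linear function of $u^{k-1}$. Define $\bar s$ by (5) with $\bar e$ in place of $e$.

The encoder processes the scalar entries $\sigma$ of $\bar s(k)$ in order. For each it forms a prediction $\hat\sigma$ and draws from $W$ a fresh dither $U$, uniform on $(-\sqrt{3\theta},\sqrt{3\theta})$. It computes the integer $Q$ nearest to $(\sigma-\hat\sigma+U)/\sqrt{12\theta}$. The reconstructions $\hat\sigma+\sqrt{12\theta}\,Q-U$ form the vector $Z(k)=\bar s(k)+\eta(k)$. The predictions are as follows.

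- In layer $d<H$, put $c=c_d(k)$ and $X_i=Z_i(k)-Z_{i+c}(k-c)$ for $i\le d$. Then $\hat\sigma$ is the corresponding entry of $Z_{d+c}(k-c)$ plus the best linear prediction of that entry of $X_d$ from the preceding entries of $(X_0,\dots,X_d)$. The coefficients are computed for the covariance $\Gamma_{d+1,c}\Gamma_{d+1,c}^T+2\theta I$.
- In layer $H$, $\hat\sigma$ is the best linear prediction of the entry of $Z(k)$ from $Z^{k-1}$ and the preceding entries of $Z(k)$. The coefficients are computed for the model of Lemma 2.

The word $M_k$ encodes all the integers jointly, by a Shannon code for their distribution given $c(k)$ and the current dithers. At time $t$, with $d=\Delta(t)$ and $k=t-d$, the decoder applies
$$\hat s(t)=Z_d(k)-\big(\bar s_d(k)-s_d(k)\big).$$
The bracket is a known function of past inputs.

**Lemma 4.** Under Assumptions 1 and 2, the layered scheme is of the form (2). The entries of $\eta$ are i.i.d. uniform with variance $\theta$ and independent of $(x(0),w,\mathbf h)$. The scheme is admissible and has $\sigma_z^2\le D_{\inf}+m\theta$.

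*Proof.* The decoder knows $c(k)$ and the dithers, so it reads the integers in a word on arrival. We claim that at time $t$ it can compute $Z_d(k)$ for every received word $k$ and every $d\le\min\{H,t-k\}$.

Use induction on $k$, and then on $d$. For $d<H$, word $k-c_d$ has arrived by time $k+d\le t$. The layers needed from it have indices at most $d+c_d\le\min\{H,t-(k-c_d)\}$, so they are known. For $d=H$ we have $t\ge k+H$, so all layers of all earlier words are known. This proves the claim.

Given $(x(0),w,\mathbf h)$ and all earlier dithers, $\sigma-\hat\sigma$ is fixed and the current error is uniform. This proves the statement about $\eta$. Finally $\xi(t)\le m\theta$, and Lemma 1 applies. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold and let $1\le\tau\le\nu$. For every $\epsilon>0$,
$$
\mathcal R_\tau(D_{\inf}+\epsilon)\le\Phi_\tau(\epsilon/m)+C_+,\qquad C_+=\frac{mH}2\log2+\frac{m(H+1)}2\log\frac{2\pi\mathrm e}{12}+\log2.\tag{16}
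$$

*Proof.* By Remark 2 we may take $\bar e=e$. For a dithered quantizer, $\mathbb H(Q|U)$ equals the differential entropy of $\sigma-\hat\sigma+\eta$ minus the logarithm of the step [13]. Let $\upsilon$ be the second moment of this prediction error given $c(k)$. Then
$$
\mathbf E\,\mathrm{length}(M_k)\log2\le\log2+\sum_{\text{entries}}\Big(\frac12\log\frac{2\pi\mathrm e}{12}+\frac12\mathbf E\log\frac\upsilon\theta\Big).\tag{17}
$$

Let $k\ge H$ and $d<H$. By (6) and Lemma 4, the vector $(X_0,\dots,X_d)$ has, given $\mathbf h$, the covariance used in Definition 1. The product of the numbers $\upsilon$ in layer $d$ is the determinant of the Schur complement for its last block. That covariance is at most $2(\Gamma_{d+1,c_d}\Gamma_{d+1,c_d}^T+\theta I)$, and Schur complements are monotone. So in layer $d$,
$$\sum\tfrac12\log(\upsilon/\theta)\le\ell(d+1,c_d)-\ell(d,c_d)+\tfrac m2\log2.$$
In layer $H$ the sum equals $\frac12\log\det(\Omega_k/\theta)-\frac12\log\det(\Omega_k'/\theta)$. Substituting into (17) and using Lemma 2 gives (16). ∎

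**Remark 3.** Neither $C_-$ nor $C_+$ depends on $\epsilon$, the plant matrices, the state dimension or $n_y$. Both grow with $H$. If the arrival of a word also delivered all its predecessors, both proofs would apply with $c_d\equiv1$ and would give $\mathcal I$ in place of $\Phi_\tau$. Up to these constants, the sum in (12) is therefore the price of reordering.

## VI. The Case of Late or Absent Acknowledgments

When $\tau>\nu$, the encoder does not know the inputs that shaped its measurements. It can also learn about arrivals from $y$, and the decoder may signal through the plant on purpose, as in [15]. The next theorem shows that these effects change the rate by a bounded amount.

Let $r(i,j)=\operatorname{rank}\Gamma_{i,j}$, with $r(i,0)=0$, and let $\rho$ be the normal rank of $T(\zeta)$.

**Theorem 3.** Let Assumptions 1 and 2 hold and let $1\le\tau\le\infty$. For $0<\epsilon\le1$,
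$$
\mathcal R_\tau(D_{\inf}+\epsilon)=\Phi_\tau(\epsilon/m)+O(1)=\frac{\kappa_\tau}2\log\frac1\epsilon+O(1),\tag{18}
$$
where the remainders may depend on the plant and the delay distribution, and
$$
\kappa_\tau=\rho+\sum_{j=1}^{H-1}\beta_j\big[r(H-j,j+1)-r(H-j,j)\big].\tag{19}
$$

*Proof.* See Appendix C. ∎

The rank differences in (19) are classical. Let $\delta$ be the least order of a triple $(\bar A,\bar B,\bar C)$ with $g_j=\bar C\bar A^j\bar B$ for $0\le j<H$. The partial realization theorem of Tether and Kalman [16], [17] states that
$$
\delta=\sum_{j=0}^{H-1}\big[r(H-j,j+1)-r(H-j,j)\big].\tag{20}
$$

**Corollary 1.** Under Assumptions 1 and 2, $\kappa_\infty=\delta+\rho-r(H,1)$. If $n_y=1$ and the sequence $g$ is not identically zero, then
$$
\kappa_\tau=1+\sum_{j=1}^{\delta-1}\beta_j.\tag{21}
$$
If moreover $\delta\ge1$, then
$$\kappa_\infty=\delta,\qquad\kappa_1=\mathbf E\min\{\Delta(t)+1,\delta\}.$$

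*Proof.* The first claim follows from (19) and (20). For $n_y=1$ we have $\rho=1$, and the $j$th term of (20) is $0$ or $1$. It is $0$ exactly when there are scalars $f_l$ with
$$g_{i+j}=\sum_{l<j}f_l\,g_{i+l},\qquad0\le i<H-j.$$
A recurrence of order $j$ gives one of order $j+1$ by shifting. So the $j$th term equals $1$ exactly for $j<\delta$, which gives (21). For $\tau=1$, use $\beta_j=\Pr\{\Delta(t)\ge j\}$. ∎

We now compare this with the quantity on which the lower bound of [1] rests. Let $\mathcal R_{\rm DI}(D)$ be the infimum of
$$\big\langle I\big(u(t);y^{t-\Delta(t)}\,\big|\,u^{t-1},\mathbf h\big)\big\rangle$$
over admissible randomized controllers that use $(y^{t-\Delta(t)},u^{t-1},S^t)$ and have cost at most $D$.

**Lemma 5.** Under Assumptions 1 and 2, $\mathcal R_{\rm DI}(D_{\inf}+\epsilon)\le\frac m2\log\frac1\epsilon+O(1)$ for $0<\epsilon\le1$.

*Proof.* Let $\hat s(t)$ be $s_{\Delta(t)}(t-\Delta(t))$ plus fresh $\mathcal N(0,\theta I)$ noise. The computation in Appendix A shows that the cost is $D_{\inf}+\epsilon$ and that $\mathbf E|u(t)|^2\le K$. Each mutual information term is then at most $\frac m2\log(K/\theta)$. ∎

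## VII. The Case of an Encoder That Knows the Current Delay

We return to the information pattern of [1], with $m=n_y=1$. Let $N$ be the rank of the infinite Hankel matrix of $g$, which is finite by (5). Call the plant *nondegenerate* if $N\ge1$ and the matrices $[g_{a+i+l}]_{0\le i,l<j}$ are nonsingular for $0\le a\le H$ and $1\le j\le N$. Put
$$
\psi_j(i)=\Pr\{a(-l)\ge a(0)+i\ \text{ for }1\le l<j\}=\sum_{a=0}^H\alpha_a\prod_{l=1}^{j-1}q_{a+l+i-1}.
$$

**Theorem 4.** Let Assumptions 1 and 2 hold for a nondegenerate SISO plant. For $0<\epsilon\le1$,
$$
\frac{\kappa^-}2\log\frac1\epsilon-O(1)\le\mathcal R_*(D_{\inf}+\epsilon)\le\frac{\kappa^+}2\log\frac1\epsilon+O(1),\tag{22}
$$
where $\kappa^-=\sum_{j=1}^N\psi_j(j)$ and $\kappa^+=\sum_{j=1}^N\psi_j(1)$.

*Proof.* See Appendix D. ∎

For uniform delays, the three kinds of channel knowledge lead to three different growth laws.

**Corollary 2.** In the setting of Theorem 4, let the delay be uniform on $\{0,\dots,H\}$.

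(a) $\kappa_\infty=\min\{N,\lceil H/2\rceil\}$.

(b) If $N\ge H/2$, then $\kappa_1\sim\sqrt{\pi H/2}$ as $H\to\infty$.

(c) $0\le\kappa^+-\kappa^-\le\min\{1,N^2/(2H)\}$, and both coefficients differ from $\log\min\{N,\sqrt H\}$ by at most an absolute constant. For fixed $N$, both tend to $\sum_{j=1}^N1/j$ as $H\to\infty$.

*Proof.* See Appendix E. ∎

Section VIII gives nondegenerate plants for every $N$. By Lemma 5, the minimal rate therefore has no upper bound of the form $C\,\mathcal R_{\rm DI}+O(1)$ with a universal $C$. This holds even for SISO plants and an encoder that knows the current delay.

## VIII. Numerical Example

Let $y=z=G(w+u)$, where $G$ is SISO, has all its zeros strictly inside the unit circle, and has a minimal realization $(A,B,C)$ with $CA^{\nu-1}B>0$. The Riccati conditions in Assumption 1 hold with
$$P=\sum_{i<\nu}(CA^i)^TCA^i,\qquad\Pi=\sum_{i<\nu}A^iB(A^iB)^T.$$
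Indeed $F=-CA^\nu/(CA^{\nu-1}B)$ and $L=A^\nu B$, and the nonzero eigenvalues of $A+BF$ and $A_f$ are zeros of $G$. We take $x(0)\sim\mathcal N(0,\Pi)$. Then (5) gives $g_j=-CA^{j+2\nu-1}B$.

First take $G(\zeta)=\sum_{i=1}^N(\zeta-\lambda_i)^{-1}$ with distinct $\lambda_i\in(0,1)$. Its zeros interlace its poles, and $-g_j=\sum_i\lambda_i^{j+1}$. The Hankel matrices of $-g$ of size at most $N$ are positive definite for every shift. So this plant is nondegenerate for all $H$ and $N$.

Next take the plant simulated in [1],
$$G(\zeta)=\frac{0.165}{(\zeta-2)(\zeta-\lambda)},\qquad\lambda=0.5789.$$
Here $\nu=N=2$ and $g_j=-0.165(2^{j+3}-\lambda^{j+3})/(2-\lambda)$. The plant is nondegenerate, since $g_a\ne0$ and $g_ag_{a+2}-g_{a+1}^2=-0.165^2(2\lambda)^{a+3}$. For uniform delays, the coefficients of $\frac12\log\frac1\epsilon$ are as follows.

| Quantity | $H=3$ | $H\to\infty$ |
|---|---|---|
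| Minimal directed information | at most $1$ | at most $1$ |
| Rate, current delay known | between $17/16$ and $19/16$ | $3/2$ |
| Rate, acknowledgment lag $1$ | $7/4$ | $2$ |
| Rate, longer lag or no acknowledgments | $2$ | $2$ |

For $H=3$ and $\tau\in\{1,2\}$, Theorems 1 and 2 hold at every performance level with $C_-<6.34$ bits and $C_+<3.52$ bits.

## IX. Conclusions

Under Assumptions 1 and 2, formula (12) gives the minimal average data rate over a reordering channel to within a plant-independent gap for each number of inputs, whenever the acknowledgment lag is at most the relative degree. It gives the exact high-resolution coefficient for every lag and without acknowledgments. That coefficient is a weighted form of the partial realization degree, and it can exceed the coefficient of directed information by any factor.

Three questions remain. For the encoder of [1] we have bracketed the coefficient but not found it exactly. For $\tau>\nu$ our remainder depends on the plant. Unbounded delays and lost words are not covered.

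## Appendix: Proofs

### A. Proof of Lemma 1

The error $\tilde x=x-\hat x$ satisfies $\tilde x(k+1)=A\tilde x(k)+B_1w(k)-Le(k)$ with $e=V^{-1/2}(C_2\tilde x+D_{21}w)$. These equations do not involve $u$. They describe a steady-state Kalman filter, which gives the claims about $e$.

The state $x(k)$ is independent of $w(k)$. Completing the square therefore gives
$$
\mathbf E\big[|z(k)|^2+x(k+1)^TPx(k+1)-x(k)^TPx(k)\big]=\mathbf E\big|\Lambda^{1/2}(u-Fx-F_0w)(k)\big|^2+\text{const}.
$$
The vector $(F\tilde x+F_0w-L_0e)(k)$ has zero mean and constant covariance, and is independent of $(e^k,W,\mathbf h)$. By induction, $u(k)$ and $\hat x(k)$ are functions of $(e^k,W,\mathbf h)$. Averaging over $k$ and using admissibility gives
$$
\sigma_z^2=D_0+\langle\mathbf E|v|^2\rangle,\qquad v=\Lambda^{1/2}(u-F\hat x-L_0e)=\hat s-s_0.
$$
By (6), with $\Delta=\Delta(t)$,
$$
v(t)=\big[\hat s(t)-s_\Delta(t-\Delta)\big]-\sum_{j<\Delta}g_j\,e(t-j).\tag{23}
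$$
Given $\mathbf h$, the bracket is a function of $(e^{t-\Delta},W)$, so it is orthogonal to the sum. Since $\Pr\{\Delta>j\}=q_0\cdots q_j$, this proves (8).

Finally,
$$
\hat x(k+1)=(A+B_2F)\hat x(k)+(L+B_2L_0)e(k)+B_2\Lambda^{-1/2}v(k).\tag{24}
$$
Thus $\hat x$ and $u$ are outputs of a stable filter driven by $(e,v)$, and bounded $\xi$ implies admissibility. ∎

### B. Proof of Lemma 2

(a) We have $\chi(k+1)=A\chi(k)+Le(k)$ with $\chi(0)=0$, and $Z=\mathcal O\chi+\Gamma_{H+1,1}e+\eta$. The pair $(A,L)$ is stabilizable because $A_f$ is stable. The pair $(\mathcal O,A)$ is detectable because $A+B_2F$ is stable. Since $\theta>0$, the linear prediction error of $e(k)$ from the measurement noise has positive definite covariance. So stabilizability survives decorrelation of the two noises.

By the standard convergence theorem for the Riccati recursion [18], $\Omega_k$ converges to some $\Omega$, and the limiting gain $J$ makes $A-J\mathcal O$ stable. On the unit circle, away from eigenvalues of $A$, the return-difference identity reads
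$$\theta I+TT^*=Y\Omega Y^*,\qquad Y(\zeta)=I+\mathcal O(\zeta I-A)^{-1}J.$$
Here $\det Y(\zeta)=\det(\zeta I-A+J\mathcal O)/\det(\zeta I-A)$. By Jensen's formula, the mean of $\log|\det Y|$ over the circle is $-\sum_i\log^+|\lambda_i(A)|$. Taking log-determinants and integrating proves (a).

(b) By (6),
$$
Z_{<H}(k)-(Z_1,\dots,Z_H)(k-1)=\Gamma_{H,1}e(k)+\eta_{<H}(k)-(\eta_1,\dots,\eta_H)(k-1).\tag{25}
$$
Both $e(k)$ and $\eta(k)$ are uncorrelated with the past. Hence
$$\Gamma_{H,1}\Gamma_{H,1}^T+\theta I\preceq\Omega_k'\preceq\Gamma_{H,1}\Gamma_{H,1}^T+2\theta I.$$

(c) Fix $c=c(k)$. The terms with $d\le H-c$ telescope to $\ell(H-c+1,c)$. The other terms, indexed by $j=H-d$, add $\sum_{j=1}^{c-1}[\ell(H-j+1,j)-\ell(H-j,j)]$. The total is
$$\ell(H,1)+\sum_{j=1}^{c-1}\big[\ell(H-j,j+1)-\ell(H-j,j)\big].$$
Take expectations and use $\Pr\{c>j\}=\beta_j$. ∎

### C. Proof of Theorem 3

*Step 1: the filter that ignores the input.* Let $\bar e$ be obtained from $y$ by running (4) without the term $B_2u$. Then $\bar e$ is causally equivalent to $y$, and
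$$
\bar e=e+b,\qquad b=V^{-1/2}C_2(\zeta I-A_f)^{-1}B_2\,u.
$$
By (24), $b$ is the output of a stable filter driven by $(e,v)$. Define $\bar s$ from $\bar e$ as in Definition 1.

*Step 2: upper bound.* Use the layered scheme with this $\bar e$. The bracket in (23) is then $\eta_\Delta(t-\Delta)$. For fixed $\mathbf h$, the map
$$(e,\eta/\sqrt\theta)\mapsto(\bar e,\eta/\sqrt\theta)$$
is therefore linear and causal, with $\ell_2$ norm bounded uniformly in $\mathbf h$ and $\theta\le1$. So, given $\mathbf h$, every finite segment of $(\bar e,\eta/\sqrt\theta)$ has zero mean and covariance at most $KI$.

Each prediction error is the same linear form in $(\bar e,\eta/\sqrt\theta)$ as it was in $(e,\eta/\sqrt\theta)$ in the proof of Theorem 2. Each $\upsilon$ in (17) is thus at most $K$ times the value computed there. This gives $\mathcal R_\tau\le\Phi_\tau+O(1)$.

*Step 3: the first three terms of the lower bound.* For $\tau>H$ we have $\mathcal R_\tau\ge\mathcal R_H$ and $\Phi_\tau=\Phi_H$, so assume $\tau\le H$. Take an admissible scheme with finite rate and $\langle\xi\rangle\le\epsilon\le1$. Put
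$$\gamma(k)=\sum_{i=k-H+1}^k\mathbf E|b(i)|^2.$$
By (23) and Step 1, $\langle\gamma\rangle\le K$. Apply Lemma 3 with the present $\bar s$, and let $k\ge H$.

We use the following fact. Suppose the conditional law of $X$ has mean relative entropy at most $\gamma_0$ from a Gaussian conditional law with covariance $\Sigma$. Since that Gaussian density is at most $\det(2\pi\Sigma)^{-1/2}$,
$$
\mathsf h_\theta(X|\cdot)\ge\tfrac12\mathbf E\log\det(\Sigma/\theta)-\tfrac12\dim X-\gamma_0.\tag{26}
$$

Given $(y^{i-1},W,\mathbf h)$, the vector $\bar e(i)$ is $\mathcal N(b(i),I)$. So a block of $\bar e$, given its past and $(W,\mathbf h)$, has mean relative entropy $\frac12\sum_i\mathbf E|b(i)|^2$ from i.i.d. $\mathcal N(0,I)$, the sum running over the block.

In $\mathcal A_1$, condition further on $(\bar e^{k-c_d},\eta^{k-c_d})$. Data processing, the chain rule for relative entropy and (26) give
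$$\mathcal A_1(k)\ge\mathcal L-\tfrac{mH}2-\tfrac H2\gamma(k).$$
The same argument applied to the whole vector $Z^{n-1}$ gives
$$
\sum_{k<n}\mathcal A_2(k)\ge\sum_{k<n}\Big[\tfrac12\log\det(\Omega_k/\theta)-\tfrac{m(H+1)}2-\tfrac12\mathbf E|b(k)|^2\Big].
$$
Identity (25) holds with $\bar e$ in place of $e$, and $\mathbf E\,\bar e(k)\bar e(k)^T\preceq(1+\gamma(k))I$. Hence
$$\mathcal A_3(k)\le\ell(H,1)+\tfrac{mH}2\log(2+\gamma(k)).$$
By (14) and Lemma 2, it remains to show that $\langle\mathcal A_4\rangle\le K$.

*Step 4: a comparison loop.* Fix $k\ge H$. Define delays $\mathbf h'$ by $h'(i)=h(i)$ if $a(i)\le k-\tau$, by $h'(k)=0$, and by $h'(i)=H$ for all other $i$. The sequence $\mathbf h'$ is a function of $\mathcal S_k$ and produces the same arrivals as $\mathbf h$ up to time $k-\tau$. Consider a second loop with the same scheme and the same $(x(0),w,W)$, but with delays $\mathbf h'$. The two loops use the same map from $y^k$ to $M^k$.

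At most $3H$ indices $i\le k+H$ are unacknowledged at time $k$. Given $\mathcal S_k$, the sequences $\mathbf h$ and $\mathbf h'$ therefore agree up to index $k+H$ with probability at least $p_*=\alpha_0\alpha_H^{3H}$. This event is conditionally independent of the second loop given $\mathcal S_k$. On it, the two loops coincide up to time $k+H$. So the mean of any nonnegative function of the signals up to time $k+H$ in the second loop is at most $1/p_*$ times its mean in the first.

Let $\mathbb P$ and $\mathbb P'$ be the laws of $(y^k,W,\mathbf h)$ with $y$ taken from the first and the second loop, respectively. In the second loop, at time $k+d$ with $0\le d\le H$, word $k$ is the only received word with index above $k-c_d$. There, $\hat s(k+d)+\bar s_d(k)-s_d(k)$ is a function $\phi_d(M_k,M^{k-c_d},W,\mathcal S_k)$. Put
$$
f_d=\bar s_d(k)-\phi_d(M_k,M^{k-c_d},W,\mathcal S_k),
$$
regarded as a fixed function of $(y^k,W,\mathcal S_k)$. Then
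$$
\mathbf E_{\mathbb P'}|f_d|^2\le\xi(k+d)/p_*.\tag{27}
$$

*Step 5: change of measure.* Let $b'(i)$ be the function of $(y^{i-1},W,\mathcal S_k)$ that gives the signal $b(i)$ of the second loop. For $i\le k-\tau+1$ we have $b'(i)=b(i)$.

Under $\mathbf h'$, every word received before time $k$ has index at most $k-\tau$, because $\tau\le H$. So for $i\le k$, $b'(i)$ is a function of $(y^{k-\tau},W,\mathcal S_k)$. This triple has the same law under $\mathbb P$ and $\mathbb P'$. Hence
$$\mathbf E_{\mathbb P}|b'(i)|^2=\mathbf E_{\mathbb P'}|b'(i)|^2\le\mathbf E|b(i)|^2/p_*,$$
and
$$
\mathrm{KL}(\mathbb P\|\mathbb P')=\tfrac12\sum_{i\le k}\mathbf E_{\mathbb P}|b(i)-b'(i)|^2\le(1+1/p_*)\gamma(k).
$$
The Donsker–Varadhan inequality $\mathbf E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log\mathbf E_{\mathbb P'}\mathrm e^X$, together with (27), gives
$$
\mathbf E_{\mathbb P}\log\Big(1+\frac{|f_d|^2}\theta\Big)\le\Big(1+\frac1{p_*}\Big)\gamma(k)+\frac{\xi(k+d)}{p_*\theta}.\tag{28}
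$$

Now $\mathsf h_\theta(Z_d(k)|M_k,M^{k-c_d})\le\mathsf h_\theta(f_d+\eta_d(k))$. Bound this by the cross-entropy with the density proportional to $(1+|x|^2/\theta)^{-(m+1)/2}$, and use $1+|x+x'|^2\le2(1+|x|^2)(1+|x'|^2)$. The result is at most
$$K+\tfrac{m+1}2\,\mathbf E_{\mathbb P}\log(1+|f_d|^2/\theta).$$
Since $\langle\xi\rangle\le m\theta$, (28) gives $\langle\mathcal A_4\rangle\le K$. This proves the first equality in (18).

*Step 6: the coefficient.* Clearly $\ell(i,j)=\frac{r(i,j)}2\log\frac1\theta+O(1)$. On the unit circle,
$$\det(I+\theta^{-1}TT^*)=\sum_{i=0}^\rho\theta^{-i}\sigma_i,$$
where the $\sigma_i$ are nonnegative rational functions and $\sigma_\rho\not\equiv0$. For $\theta\le1$ this lies between $\theta^{-\rho}\sigma_\rho$ and $\theta^{-\rho}\sum_i\sigma_i$. The logarithm of a nonzero rational function is integrable on the circle. So $\mathcal I=\frac\rho2\log\frac1\theta+O(1)$, which proves (19). ∎

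### D. Proof of Theorem 4

*Lower bound.* Let $J=J(k)$ be the largest $j\le N$ such that $a(k-l)\ge a(k)+j$ for all $1\le l<j$. It is a function of $\mathcal S_k$, and $\Pr\{J\ge j\}=\psi_j(j)$ for $j\le N$. So $\mathbf EJ=\kappa^-$. Since delays are at most $H$, we also have $J\le H$ and $h(k)+J-1\le H$.

Let $k\ge H$. The event $h(k+1)=\dots=h(k+H)=H$ has probability $\alpha_H^H$ and is independent of $(e^k,M^k,W,\mathcal S_k)$. On this event, at each time $a(k)+i$ with $0\le i<J$, word $k$ is the only received word with index above $k-J$. The decoder's outputs on this event define estimates of $s_{h(k)+i}(k)$, $i<J$, from $(M_k,e^{k-J},W,\mathcal S_k)$. Their total mean-square error is at most $\alpha_H^{-H}\sum_{d\le H}\xi(k+d)$.

By (6) and nondegeneracy, these yield an estimate of $(e(k),\dots,e(k-J+1))$ from the same data. Its mean-square error $\mu$ given $\mathcal S_k$ satisfies $\mathbf E\mu\le K\sum_{d\le H}\xi(k+d)$. Given $(e^{k-J},W,\mathcal S_k)$, the estimated vector is standard Gaussian. The Gaussian rate-distortion bound and $\log x\le x$ give
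$$
\mathbf E\,\mathrm{length}(M_k)\log2\ge\mathbf E\Big[\frac J2\log\frac J\mu\Big]\ge\frac{\kappa^-}2\log\frac1\epsilon-\frac{\mathbf E\mu}{2\epsilon}.
$$
Average over $k$ and use $\langle\xi\rangle\le\epsilon$.

*Upper bound.* The encoder can compute $u^{k-1}$, and hence $e^k$. Choose a realization $g_j=\bar C\bar A^j\bar B$, $j\ge0$, of order $N$. Let $\chi(k)=\bar A\chi(k-1)+\bar Be(k)$, so that $s_d(k)=\bar C\bar A^d\chi(k)$.

Let $c\le H$ be the least $j\ge1$ with $a(k-j)\le a(k)$. The encoder knows $c$ at time $k$, and the decoder knows it at time $a(k)$. Also $\Pr\{c\ge j\}=\psi_j(1)$.

Let $\chi_q$ denote the reconstruction of $\chi$. The encoder quantizes $\chi(k)-\bar A^c\chi_q(k-c)$ coordinatewise, with dither and error variance $\theta'=\epsilon/\max_{d\le H}|\bar C\bar A^d|^2$. It uses an orthonormal basis whose first $\min\{c,N\}$ vectors span $\bar B,\dots,\bar A^{c-1}\bar B$. Adding back the prediction gives $\chi_q(k)=\chi(k)+\eta(k)$, where $\eta(k)$ has covariance $\theta'I$ given $\mathbf h$.

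By induction, the decoder obtains $\chi_q(k)$ as soon as word $k$ arrives. It applies $\hat s(t)=\bar C\bar A^\Delta\chi_q(t-\Delta)$, so $\xi(t)\le\epsilon$.

The quantized vector equals $\sum_{j<c}\bar A^j\bar Be(k-j)-\bar A^c\eta(k-c)$. Its first $\min\{c,N\}$ coordinates have variance at most $K$, and the others have variance at most $K\theta'$. The entropy bound (17) gives
$$\mathcal R\le\tfrac12\mathbf E\min\{c,N\}\log\tfrac1\epsilon+O(1),$$
and $\mathbf E\min\{c,N\}=\kappa^+$. ∎

### E. Proof of Corollary 2

(a) If $j<N$ and $j<H/2$, then $\Gamma_{H-j,j+1}$ contains the nonsingular matrix $\Gamma_{j+1,j+1}$, so the $j$th term of (20) is $1$. If $j\ge N$, the term is $0$ because $g$ satisfies a recurrence of order $N$. If $H/2\le j<N$, it is $0$ because $\Gamma_{H-j,j}$ already has full row rank. Now use Corollary 1.

(b) Here $q_i=(1-\frac{i+1}{H+1})_+$ for $i\ge0$. By (21),
$$\kappa_1=\sum_{0\le j<\lceil H/2\rceil}\ \prod_{i=1}^j\Big(1-\frac i{H+1}\Big).$$
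The product is at most $\mathrm e^{-j^2/(2H+2)}$, and it tends to $\mathrm e^{-x^2/2}$ when $j/\sqrt H\to x$. Dominated convergence gives $\kappa_1/\sqrt H\to\sqrt{\pi/2}$.

(c) For $1\le l<j$ we have $(1-\frac{a+j}{H+1})_+\le q_{a+l}\le q_a\mathrm e^{-l/(H+1)}$. Comparing the sum over $a$ with an integral gives
$$
\frac1j-\frac j{H+1}\le\frac1j\Big(1-\frac j{H+1}\Big)_+^j\le\psi_j(1)\le\frac1j\,\mathrm e^{-j(j-1)/(2H+2)}.
$$
These bounds give both claims about the size of $\kappa^+$.

For $j\ge2$, let $\mu=\min_{1\le l<j}a(-l)$, which is independent of $a(0)=h(0)$. Then
$$
0\le\psi_j(1)-\psi_j(j)=\Pr\{\mu-j<h(0)<\mu\}\le\frac{j-1}{H+1}\,q_1\cdots q_{j-1}.
$$
Summing over $j\le N$ gives the bound $N^2/(2H)$. The right side is also at most $(1-q_j)q_1\cdots q_{j-1}$, and these terms telescope to at most one. ∎
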